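# Minimax Profit in Markovian Price Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the price model of Kakade and Kearns, in which each price level has its own unknown probability of an upward move. If a trader who knows these probabilities earns $v$ per step, their strategy is guaranteed to earn order $v^3$ on long horizons. We prove that the best possible guarantee over $T$ steps is of order $\min\{v^{4/3},v^2T^{1/4}\}$ for all $T\ge C/v^2$, and that an efficient strategy attains it without knowing $T$.

## 1 Introduction

We study a stock whose price moves up or down by one unit at each step, with a bias that is an arbitrary unknown function of the current price. Our main result determines, up to constant factors, how much a trader can be sure to earn in this market, in terms of the earnings of a trader who knows every bias.

The model is due to Kakade and Kearns [2005]. It accommodates trends as well as support and resistance levels, and it assumes neither recurrence nor mixing. It may therefore happen that a typical price is never visited often enough for its bias to be learned. Kakade and Kearns showed that profit is possible nonetheless. When the informed trader earns $v$ per step, their strategy earns at least $v^3/16-O(T^{-1/2})$. This bound becomes positive after about $v^{-6}$ steps. They also conjectured, in discussing the learning component of their strategy, that the square of the optimal value is essentially the best one can compete with.

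We show that the right exponent is $4/3$. Our strategy is profitable after $O(v^{-2})$ steps. Its guaranteed profit per step then grows like $v^2T^{1/4}$ until it levels off at order $v^{4/3}$. No strategy improves either regime by more than a constant factor. In particular the quadratic conjecture, read as a limit on what a trader can guarantee in this model, is false.

Section 2 sets up the model, and Section 3 discusses earlier work. Section 4 states and proves the main result. Section 5 allows the biases to depend on auxiliary state.

## 2 Model and Definitions

Each integer price $x$ has a *bias* $b(x)\in[-1,1]$, which is $2\epsilon(x)$ in the notation of Kakade and Kearns. The price starts at $p_1=0$. Given the past, the move $y_t=p_{t+1}-p_t$ equals $\pm1$ with probability $(1\pm b(p_t))/2$.

After seeing $p_1,\dots,p_t$, a strategy $A$ chooses a position $a_t\in[-1,1]$. Its total gain and its expected profit per step are
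$$G_T(A)=\sum_{t=1}^T a_ty_t,\qquad V(A)=\frac1T\,\mathbf E\,G_T(A).$$
Fractional positions are only a convenience, since unbiased random rounding to $\{-1,0,1\}$ preserves $V(A)$. If $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$, we write $\alpha A+\alpha'A'$ for the strategy that holds this combination of the two positions.

The informed trader holds $\operatorname{sign}b(p_t)$ and earns
$$V^*=\frac1T\sum_{t=1}^T\mathbf E\,|b(p_t)|.$$
Both $V(A)$ and $V^*$ depend on $b$ and $T$.

Let $R$ be the number of distinct prices among $p_1,\dots,p_T$, and let $u=\mathbf E R/T$. Let $\tau_k$ be the time at which the $k$th distinct price first appears, so that $\tau_k\ge k$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown.

## 3 Related Work

The closest result, and the best for this model that we know of, is Theorem 1 of Kakade and Kearns [2005]. For a parameter $\gamma$ and sufficiently large $T$, it gives
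$$V(A)\ge\frac\gamma4V^*-\sqrt{2\log 2/T}\qquad\text{whenever }V^*\ge2\sqrt\gamma.$$
We take from that paper the plan of pairing a statistical strategy, for small $u$, with a momentum strategy, for large $u$. Their statistical strategy earns at least $(V^*)^2-u$.

A natural alternative is to run a no-regret predictor separately at each state (Feder et al. [1992], Cesa-Bianchi et al. [1997]). This earns $V^*-O(\sqrt u)$, and together with a momentum strategy it leads to a guarantee of order $(V^*)^2$. Both bounds are vacuous once $u\gg(V^*)^2$, and the hardest markets turn out to lie in that range. Our rule at each price is a softened majority vote of the kind used by Feder et al. The new part is a lower bound on its profit when its regret is almost all of $V^*$.

Other work on prediction bounds the excess risk for finite-state Markov chains (Merhav et al. [1993], Han et al. [2021]), or for stationary weakly dependent processes on countable alphabets (Chazottes et al. [2025]). These settings exclude a walk that keeps finding new states at a linear rate.

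Our momentum strategy is assembled from known ideas. Holding a capped multiple of one's remaining risk capital is constant proportion portfolio insurance (Black and Perold [1992]). Kapralov and Panigrahy [2011] showed that trends can be exploited with almost no risk of loss. Guarantees in terms of the running extremes of the price were studied by Dawid et al. [2011] and Koolen and Vovk [2014]. Our hard instances are random walks in a random environment, a subject going back to Solomon [1975].

## 4 Main Result

We begin with an informal explanation of the rate. Suppose the biases have size $v$ and each price is visited about $1/u$ times, where $u\gg v^2$. A vote over past moves identifies the sign of a bias with advantage about $v/\sqrt u$, so it earns $v^2/\sqrt u$ per step. Following the trend earns about $u$, provided that $u$ exceeds the value $T^{-1/2}$ typical of a fair walk. The worst case is thus $u\approx\max\{v^{4/3},T^{-1/2}\}$, where the profit is about
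$$\rho(v,T)=\min\{v^{4/3},\,v^2T^{1/4}\}.$$

The main obstacle to a proof is that the number of visits to a price depends on the very moves being counted. Section 4.1 deals with this dependence, and Section 4.2 treats trends. Section 4.3 combines the two strategies, and Section 4.4 constructs the hard markets.

**Theorem 1** *(Main Result) There are absolute constants $c,C>0$ for which the following hold.*

*(a) For each $v\in(0,1]$ there is a strategy $A_{\rm master}(v)$, independent of $T$, such that for all $T\ge C/v^2$ and all biases with $V^*\ge v$,*
$$V(A_{\rm master}(v))\ge c\,\rho(v,T).$$

*(b) There is a single strategy $A_{\rm free}$, with no parameters, such that for all biases and all $T\ge2$,*
$$V(A_{\rm free})\ge c\min\left\{(V^*)^{4/3},\,(V^*)^2\Big(\frac{T}{\log T}\Big)^{1/4}\right\}-C\Big(\frac{\log T}{T}\Big)^{3/4}.$$

*(c) For every $v\in(0,1]$, every $T\ge1$ and every strategy $A$, which may be randomized and may depend on $v$ and $T$, there are biases with $v\le V^*\le3v$ and*
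$$V(A)\le C\rho(v,T).$$

Parts (a) and (c) together give
$$\sup_A\ \inf_{b:\,V^*\ge v}V(A)=\Theta\big(\min\{v^{4/3},v^2T^{1/4}\}\big)\qquad\text{for all }T\ge C/v^2.$$
The parameter $v$ plays the role of $2\sqrt\gamma$ in the theorem of Kakade and Kearns. Part (b) removes it, at the cost of a factor $(\log T)^{1/4}$ on short horizons. The subtracted term there is at most half the first term once $V^*$ exceeds a large constant times $\sqrt{\log T/T}$. Part (c) also rules out a constant competitive ratio, and regret that vanishes uniformly over the biases.

Both strategies are deterministic and use $O(1)$ arithmetic operations per step. We have not optimized the constants.

### 4.1 A Voting Strategy

On its first visit to a price $x$, the strategy $A_{\rm vote}$ fixes a *scale* $h_x\ge1$, which may depend on the history so far. At every visit to $x$ it holds $f_{h_x}(S)$, where $S$ is the sum of the earlier moves made from $x$ and
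$$f_h(s)=\max\{-1,\min\{1,s/h\}\}.$$
The scales will be chosen in Section 4.3. With sums over the $R$ visited prices, put
$$H=\frac1T\,\mathbf E\sum_xh_x,\qquad H'=\frac1T\,\mathbf E\sum_x\frac1{h_x}.$$

**Theorem 2** *(Voting Strategy) For all biases, all $T$ and every rule for choosing the scales,*
$$V(A_{\rm vote})\ge \frac{c\,(V^*)^2}{V^*+H+\sqrt u}-CH'.$$

The proof reduces to a statement about one coin. Let $\xi_1,\xi_2,\dots$ be independent signs with mean $b$. Let $I_n$ and $J_n$ count the plus and minus signs among the first $n$, and let $S_n=I_n-J_n$. Call $D\subset\{0,1,\dots\}^2$ a *lower set* if decreasing a coordinate of a point of $D$ never leaves $D$. Write
$$\Psi(z,M)=\frac{z^2}{z+M}.$$
This function is increasing and convex in $z\ge0$, and decreasing in $M>0$.

**Lemma 3** *Let $D$ be a finite nonempty lower set. Let $N$ be the first $n$ with $(I_n,J_n)\notin D$, and let $m=\mathbf EN$. For every $h\ge1$,*
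$$\Gamma:=\mathbf E\sum_{n=0}^{N-1}f_h(S_n)\,\xi_{n+1}\ \ge\ c\,\Psi\big(|b|m,\,h+\sqrt m\big)-\frac Ch.$$

**Proof:** By symmetry assume $b\ge0$, and write $f=f_h$. Since $N$ is a bounded stopping time, $\Gamma=b\,\mathbf E\sum_{n<N}f(S_n)$.

Suppose first that $b>1/2$. As $f$ is nondecreasing and $(1/h)$-Lipschitz,
$$f(S_n)\ge f\Big(\frac{n+1}4\Big)-\frac1h\Big(\frac{n+1}4-S_n\Big)_+ .$$
By Hoeffding's inequality, the expectations of these positive parts have a sum over $n\ge0$ that is bounded by an absolute constant. Concavity of $f$ on $[0,\infty)$ gives
$$\sum_{n=1}^Nf(n/4)\ge\frac N2f(N/4)\ge\frac18\Psi(N,h).$$
Jensen's inequality now yields $\Gamma\ge\Psi(m,h)/16-C/h$, which implies the claim.

From now on let $b\le1/2$. Let $r\ge1$ be the least integer with $(r,r)\notin D$. Then $D$ contains the square $\{0,\dots,r-1\}^2$, and every point of $D$ has a coordinate smaller than $r$. So $N\ge r$, and $N$ is at most the time needed to see $r$ signs of each kind. Therefore
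$$r\le m\le\frac{2r}{1+b}+\frac{2r}{1-b}\le6r.\tag{1}$$

*Step 1: removing the dependence on $D$.* The path $(I_n,J_n)$ passes through $(i,j)$ with probability
$$\pi_b(i,j)=\binom{i+j}{i}2^{-i-j}(1+b)^i(1-b)^j.$$
It never re-enters a lower set after leaving it, so
$$\Gamma=b\sum_{(i,j)\in D}\pi_b(i,j)f(i-j).$$
Inside the square, each mirror pair $(i,j),(j,i)$ contributes a nonnegative amount. We keep only the pairs with $i+j<r$. Outside the square we discard the points with $i\ge j$, whose contributions are also nonnegative. The remaining points satisfy $i<r\le j$, and at these $\pi_b\le\pi_0$. Hence
$$\Gamma\ge b\sum_{n<r}\mathbf Ef(S_n)-bB,\qquad B=\sum_{i<r\le j}\pi_0(i,j)f(j-i).\tag{2}$$

*Step 2: bounding $B$.* In this step the coin is fair. Let $\nu<2r$ be the exit time of the square. The sum $\sum_{i<r\le j}\pi_0(i,j)$ is the expected time the path spends in $\{i<r\le j\}$. The path enters this region exactly when $S_\nu<0$, and it then stays until $|S_\nu|$ further plus signs have appeared. By symmetry and Wald's second identity,
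$$\sum_{i<r\le j}\pi_0(i,j)=2\,\mathbf E(-S_\nu)_+=\mathbf E|S_\nu|\le\sqrt{\mathbf E\nu}\le\sqrt{2r}.$$

Next, $j\mapsto\pi_0(i,j)/2$ is the distribution of the number of minus signs before the $(i+1)$st plus sign, which has mean $i+1$. Thus $\sum_{j\ge0}\pi_0(i,j)(j-i)=2$. Sum this over $i<r$. The square contributes zero by symmetry, so
$$\sum_{i<r\le j}\pi_0(i,j)(j-i)=2r.$$
With $M=h+\sqrt r$, these two computations give
$$B\le\min\{\sqrt{2r},\,2r/h\}\le 4r/M.\tag{3}$$

*Step 3: the main term.* Given $|S_n|=s$, the sign of $S_n$ has mean $\tanh(s\operatorname{artanh}b)\ge\tanh(bs)$. Hence
$$\mathbf Ef(S_n)\ge\mathbf E\big[f(|S_n|)\tanh(b|S_n|)\big].$$
For $n\ge1$ let $\sigma^2=\mathbf ES_n^2=n+n(n-1)b^2$, so that $\sigma\ge\max\{\sqrt n,bn\}$. Since $\mathbf ES_n^4\le C(n^2+b^4n^4)\le C\sigma^4$, the Paley–Zygmund inequality gives $\mathbf{Pr}[|S_n|\ge\sigma/2]\ge c$. Therefore
$$\mathbf Ef(S_n)\ge c\min\{1,\sigma/h\}\min\{1,b\sigma\}\ge c\min\Big\{1,\frac{bn}h,b\sqrt n\Big\}\ge\frac{c\,bn}{bn+h+\sqrt n}.$$

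Put $z=br$. If $r\ge2$, at least $r/3$ integers $n$ satisfy $r/2\le n<r$, so the first term of (2) is at least $c\Psi(z,M)$. If $r=1$, then $\Psi(z,M)\le1/h$. In both cases, (2) and (3) give
$$\Gamma\ge c_0\Psi(z,M)-\frac1h-\frac{4z}M$$
for an absolute constant $c_0\in(0,1]$.

Suppose that $4z/M>(c_0/2)\Psi(z,M)$. Then $1/z+1/M>c_0/8$, so $\min\{z,M\}<16/c_0$. As $z\le M^2$, this forces $z\le(16/c_0)^2$, and so $4z/M\le C/h$. Thus in every case
$$\Gamma\ge(c_0/2)\Psi(z,M)-C/h.$$
By (1), $\Psi(z,M)\ge\Psi(bm,h+\sqrt m)/36$. $\square$

The lemma needs its restriction on the stopping rule. If $h=1$, $b>0$, and one stops when $S_n$ first reaches a positive integer $K$, the expected gain is $K-b^{-1}\big(1-(\frac{1-b}{1+b})^K\big)$, which tends to $-K$ as $b\to0$. We now show that the Markov property produces only lower sets.

**Proof of Theorem 2:** Fix a price $x$, and condition on the history up to its first visit, at a time $\tau\le T$. This fixes $h_x$. By the strong Markov property, the excursions from $x$ are described by independent, identically distributed pairs (first move, duration). A duration may be infinite, in which case later pairs are never used.

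These pairs can be generated from three independent i.i.d. sequences:

- signs $\xi_1,\xi_2,\dots$ with mean $b(x)$;
- durations $\Delta_1^+,\Delta_2^+,\dots$, distributed as the return time given an upward first move;
- durations $\Delta_1^-,\Delta_2^-,\dots$, distributed as the return time given a downward first move.

The $n$th excursion has first move $\xi_n$ and takes the next unused duration of that sign. If a sign has probability zero, set its durations to $1$. Define
$$D_x=\Big\{(i,j):\ \tau+\sum_{l\le i}\Delta^+_l+\sum_{l\le j}\Delta^-_l\le T\Big\}.$$
This is a finite nonempty lower set, and it is independent of the signs. The $(n+1)$st visit to $x$ occurs by time $T$ exactly when $(I_n,J_n)\in D_x$. So, after conditioning on $D_x$ as well, Lemma 3 applies to the gain made at $x$.

Let $m_x$ be the expected number of visits to $x$ by time $T$ under this conditioning. Put $z_x=|b(x)|m_x$ and $M_x=h_x+\sqrt{m_x}$. Set these quantities, and $\Psi(z_x,M_x)$, to zero if $x$ is not visited. Then
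$$\sum_x\mathbf Em_x=T,\qquad\sum_x\mathbf Ez_x=TV^*.$$
The Cauchy–Schwarz inequality gives $\sum_x\mathbf E\sqrt{m_x}\le\sqrt{T\,\mathbf ER}=T\sqrt u$. A second application gives
$$\sum_x\mathbf E\Psi(z_x,M_x)\ge\frac{(\sum_x\mathbf Ez_x)^2}{\sum_x\mathbf E(z_x+M_x)}\ge\frac{T(V^*)^2}{V^*+H+\sqrt u}.$$
Summing Lemma 3 over $x$ completes the proof. $\square$

### 4.2 A Staged Momentum Strategy

On short horizons the profit we seek is far below $T^{-1/2}$ per step, so the momentum strategy must lose very little when no trend appears. We give one version for each of parts (a) and (b) of Theorem 1.

For $v\in(0,1]$ let $\psi(z)=\min\{z,v^2z^{5/2}\}$. It satisfies
$$\lambda\psi(z)\le\psi(\lambda z)\le\lambda^{5/2}\psi(z)\qquad(\lambda\ge1).\tag{4}$$
Call an index $k\in\{2,\dots,R\}$ *fast* if $\tau_k\le k^2/(1024\log k)$. Let $F$ be the largest fast index, or $0$ if there is none.

**Theorem 4** *(Momentum Strategy) There are strategies $A_{\rm mom}(v)$ and $A'_{\rm mom}$, independent of $T$, such that on every price path and for every $T$,*
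$$G_T(A_{\rm mom}(v))\ge c\,\psi(R)-C\psi(\sqrt T),\tag{5}$$
$$G_T(A'_{\rm mom})\ge F/16-2\log_2T.\tag{6}$$

Both strategies work in stages. For each power of two $L\ge128$, the upward stage $L$ runs from the first visit to $L$ until the first visit to $2L$. It has parameters $\ell\in[1,L/16]$ and $\omega\in(0,1]$. Put $\eta=4\ell/L\le1/4$. The stage keeps an account $W$, initially equal to $w=e^{-\ell}/\eta$, and at each step it does the following:

1. Compute $a=\min\{1,\eta W\}$ and hold $\omega a$ shares.
2. After the move $y$, replace $W$ by $W+ay$.

Downward stages are the mirror images of upward ones. At most one stage of each direction is active at a time, and their positions have opposite signs. The total position therefore lies in $[-1,1]$.

**Lemma 5** *The account of a stage is always positive. If the stage ends within $L^2/(16\ell)$ steps, it ends with $W\ge L/2$.*

**Proof:** Each step retains at least a fraction $1-\eta\ge3/4$ of the account, which proves positivity. Define
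$$\Phi(W)=\begin{cases}\eta^{-1}\log(\eta W),&W\le1/\eta,\\ W-1/\eta,&W\ge1/\eta.\end{cases}$$
Then $\Phi(W)\le W$ and $\Phi'(W)=1/a$, and $|\Phi''(W)|\le1/(\eta W^2)$ almost everywhere. Since $a\le\eta W$, Taylor's theorem gives
$$\Phi(W+ay)\ge\Phi(W)+y-\frac{(\eta W)^2}{2\eta(3W/4)^2}\ge\Phi(W)+y-\eta.$$
Initially $\Phi=-L/4$, and the moves of a completed upward stage sum to $L$. At its end, $\Phi\ge-L/4+L-\eta L^2/(16\ell)=L/2$. $\square$

**Proof of Theorem 4:** The total gain is the sum of $\omega(W-w)$ over the stages that have started by time $T$. All of these have $L\le Q:=\max_{t\le T}|p_t|$.

For $A_{\rm mom}(v)$ take $\ell=4$ and $\omega=\psi(L)/L$. Then $\omega w=\psi(L)/(16e^4)$. By (4), the sum of $\omega w$ over the started stages of both directions is at most $\psi(Q)/(4e^4)\le\psi(Q)/128$.

If $Q\ge512\sqrt T$, choose the power of two $L$ with $2L\le Q<4L$. A stage $L$ has been completed in at most $T\le L^2/64$ steps. By Lemma 5 and (4), it has $\omega W\ge\psi(L)/2\ge\psi(Q)/64$, and so $G_T\ge\psi(Q)/128$. If $Q<512\sqrt T$, then $G_T\ge-\psi(Q)/128$ and $\psi(Q)\le C\psi(\sqrt T)$. In both cases
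$$G_T\ge\psi(Q)/128-C\psi(\sqrt T).$$
Since $R\le2Q+1\le3\max\{Q,\sqrt T\}$, this proves (5).

For $A'_{\rm mom}$ take $\ell=\log L$ and $\omega=1$. Then $w\le1$, and at most $2\log_2T$ stages have started. This settles the case $F=0$.

If $F>0$, then $F\le\tau_F\le F^2/(1024\log F)$ forces $F\ge1024$. Choose the power of two $L$ with $4L\le F-1<8L$, so that $L\ge F/8\ge128$. By time $\tau_F$ the absolute price has reached $(F-1)/2\ge2L$. Also $\tau_F\le L^2/(16\log L)$. By Lemma 5, some stage has ended with $W\ge L/2\ge F/16$, which proves (6). $\square$

### 4.3 Combining the Strategies

We mix the two strategies with fixed weights. A general experts algorithm would incur regret of order $T^{-1/2}$, which is too much on short horizons.

**Proof of Theorem 1(a):** Let $h(z)=\min\{\sqrt z,v^{-2/3}\}$, and give the $k$th distinct price the scale $h(k)$. Note that $\psi(z)=v^2z\,h(z)^3$. Put $X=\max\{\sqrt T,v^{4/3}T\}$ and $\rho=\rho(v,T)$. Checking the cases $T\le v^{-8/3}$ and $T>v^{-8/3}$ shows that
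$$h(X)=\sqrt{T/X}=\min\{T^{1/4},v^{-2/3}\},\qquad\rho=v^2h(X),\qquad\psi(X)=T\rho.$$

Let $\lambda=1+\mathbf E\psi(R)/\psi(X)$. If $g\ge0$ is nondecreasing and $g/\psi$ is nonincreasing, then $g(R)\le g(X)(1+\psi(R)/\psi(X))$, and so $\mathbf Eg(R)\le\lambda g(X)$. This applies to each of the functions $z$, $zh(z)$ and $z/h(z)$. Moreover, $h(R)\sqrt{k/R}\le h(k)\le h(R)$ for $k\le R$, so
$$\sum_{k\le R}h(k)\le Rh(R),\qquad\sum_{k\le R}\frac1{h(k)}\le\frac{2R}{h(R)}.$$
It follows that
$$\sqrt u\le\frac{\lambda}{h(X)},\qquad H\le\frac\lambda{h(X)},\qquad H'\le\frac{2\lambda}{h(X)^3}=2\lambda\zeta\rho,$$
where $\zeta=\max\{1/(v^2T),\,v^{2/3}\}$.

We also have $v\le1/h(X)$, $V^*\ge v$ and $\psi(\sqrt T)\le\psi(X)$. Theorems 2 and 4 therefore give absolute constants $c_1,c_2,C_1,C_2>0$ with
$$\frac{V(A_{\rm vote})}\rho\ge\frac{c_1}\lambda-C_1\zeta\lambda,\qquad\frac{V(A_{\rm mom}(v))}\rho\ge c_2\lambda-C_2.$$
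Fix $\alpha\in(0,1/2]$ so small that $2\alpha C_2\le\sqrt{\alpha c_1c_2}$, and let $\zeta_0=\min\{1,\alpha c_2/C_1\}$. If $\zeta\le\zeta_0$, the strategy $A=\frac12A_{\rm vote}+\alpha A_{\rm mom}(v)$ satisfies
$$\frac{V(A)}\rho\ge\frac{c_1}{2\lambda}+\frac{\alpha c_2\lambda}2-\alpha C_2\ge\frac12\sqrt{\alpha c_1c_2}.$$

Finally, let $A_{\rm master}(v)$ be this strategy run with $v'=\zeta_0^{3/2}v$ in place of $v$. The condition $\zeta\le\zeta_0$ then holds for all $T\ge\zeta_0^{-4}v^{-2}$, and $\rho(v',T)\ge\zeta_0^3\rho(v,T)$. $\square$

**Proof of Theorem 1(b):** Give the $k$th distinct price the scale $\sqrt{\tau_k/k}\ge1$. These scales sum to at most $2\sqrt{TR}$, so $H\le2\sqrt u$. Write $\beta=\sqrt{\log T/T}\le1$ and $\bar F=\mathbf EF/T$.

An index $k\le R$ that is not fast satisfies
$$k\le32\beta T\qquad\text{and}\qquad\sqrt{k/\tau_k}\le32\sqrt{(\log T)/k}.$$
There are at most $F$ fast indices, and each has reciprocal scale at most $1$. Hence
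$$u\le\bar F+32\beta,\qquad H'\le\bar F+C\beta^{3/2}.$$
By (6), $V(A'_{\rm mom})\ge\bar F/16-C\beta^2$.

Let $A_{\rm free}=\alpha A_{\rm vote}+\frac12A'_{\rm mom}$, where $\alpha>0$ is a sufficiently small absolute constant. Theorem 2 gives
$$V(A_{\rm free})\ge c\left(\bar F+\frac{(V^*)^2}{V^*+\sqrt{\bar F}+\sqrt\beta}\right)-C\beta^{3/2}.$$
If $\bar F\ge(V^*)^{4/3}$, the first term in the parentheses suffices. Otherwise the denominator is at most $2(V^*)^{2/3}+\sqrt\beta$, and the second term is at least $\frac13\min\{(V^*)^{4/3},(V^*)^2/\sqrt\beta\}$. $\square$

### 4.4 A Matching Upper Bound

The hard markets have biases of random sign, arranged in cancelling pairs so that the walk cannot be trapped. Partition the states (for now, the prices) into pairs. Label the two members of each pair $\chi=+1$ and $\chi=-1$. Draw independent uniform signs $\sigma_i$, and for $x$ in pair $i$ set
$$b(x)=\mu+\delta\chi(x)\sigma_i,\qquad\text{where }\mu,\delta\ge0\text{ and }\mu+\delta\le\tfrac12.\tag{7}$$
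Let $N_i$ be the number of visits to pair $i$ by time $T$.

**Lemma 6** *For every strategy $A$,*
$$\mathbf E_\sigma V(A)\le\mu+C\delta^2\Big(\frac1T\sum_i\mathbf EN_i^2\Big)^{1/2},$$
*where the expectation on the right is over both the signs and the path.*

**Proof:** Let $M_{i,t}$ be the conditional mean of $\sigma_i$ given the path up to time $t$. It is a martingale in $t$ that starts at $0$. The likelihood of a path factors over the pairs, so $M_{i,t}$ changes only on moves made from pair $i$. By Bayes' rule, a move $y$ from a state with label $\chi$ changes its value $M$ by
$$\frac{y\chi\delta(1-M^2)}{1+y\mu+y\chi\delta M},$$
which is at most $2\delta$ in absolute value.

By the square function inequality (Burkholder [1973]), the fourth moment of a martingale started at zero is at most an absolute constant times the second moment of the sum of its squared increments. Thus $\mathbf EM_{i,T+1}^4\le C\delta^4\mathbf EN_i^2$.

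Let $i(t)$ be the pair occupied at time $t$. Since $M_{i,t}^2$ is a submartingale,
$$\mathbf E\sum_{t\le T:\,i(t)=i}M_{i,t}^2\le\mathbf E\big[N_iM_{i,T+1}^2\big]\le C\delta^2\,\mathbf EN_i^2,$$
where the second step uses Cauchy–Schwarz. Given all that the trader knows at time $t$, the mean of $y_t$ has absolute value at most $\mu+\delta|M_{i(t),t}|$. Hence
$$\mathbf E_\sigma V(A)\le\mu+\delta\Big(\frac1T\sum_{t\le T}\mathbf EM_{i(t),t}^2\Big)^{1/2},$$
and the lemma follows. $\square$

**Proof of Theorem 1(c):** If $v>1/8$, take $b\equiv v$. Then $V(A)\le v\le8\rho(v,T)$.

Otherwise use (7) with the pairs $\{2i,2i+1\}$, with $\delta=2v$, and with $0\le\mu\le v$. Every $|b(x)|$ lies in $[v,3v]$, and hence so does $V^*$.

Suppose that $g$ bounds the expected number of visits to $x$ in $T$ steps started from $x$, for all $x$ and all $\sigma$. By the Markov property, the second moment of the number of visits to any price is at most $2g$ times its mean. Thus $\sum_i\mathbf EN_i^2\le4gT$, and Lemma 6 gives
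$$\mathbf E_\sigma V(A)\le\mu+Cv^2\sqrt g.\tag{8}$$

To find $g$, fix $\sigma$ and the starting price $x$. Let $q_j=(1-b(j))/(1+b(j))$, which lies in $[1/3,3]$. Define $\phi$ by $\phi(x)=0$ and $\phi(j+1)-\phi(j)=d_j$, where $d_x=1$ and $d_j=q_jd_{j-1}$ for all $j$. Then $\phi(p_t)$ is a martingale. The pairing gives
$$q_{2i}\,q_{2i+1}=\frac{(1-\mu)^2-\delta^2}{(1+\mu)^2-\delta^2}\le e^{-4\mu},$$
with equality when $\mu=0$.

First take $\mu=v^{4/3}$. Then $d_{x+n}\le Ce^{-2\mu n}$ for $n\ge0$. By the gambler's ruin formula, the walk steps up from $x$ and never returns with probability
$$\frac{1+b(x)}{2}\Big(\sum_{n\ge0}d_{x+n}\Big)^{-1}\ge c\mu.$$
So we may take $g=C/\mu$, and the right side of (8) is at most $Cv^{4/3}$.

Next take $\mu=0$. Now every $d_j$ lies in $[1/9,9]$. The submartingale $|\phi(p_t)|$ increases by at least $1/9$ on each move from $x$, and its mean after $T$ moves is at most $9\sqrt T$. So we may take $g=81\sqrt T$, and the right side of (8) is at most $Cv^2T^{1/4}$.

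Choose the value of $\mu$ that gives the smaller bound. Then choose $\sigma$ for which $V(A)$ is at most its average. $\square$

## 5 Adding Auxiliary State

Kakade and Kearns also let the bias depend on observable auxiliary information $s_t$. We assume that $(p_t,s_t)$ is a time-homogeneous Markov chain, that the price still moves by $\pm1$, and that at most $\kappa$ states share any one price. The bias $b(p,s)$ is the mean price move from $(p,s)$, and $V^*$ is defined as before.

In this setting their Theorem 6 guarantees order $(V^*)^3/\kappa-O(\sqrt{\log T/T})$, given $T$ and a suitably tuned $\gamma$. The following result needs only $\kappa$.

**Theorem 7** *(Auxiliary State)*

*(a) For each $\kappa$ there is a strategy $A_\kappa$ such that for every such chain and every $T$,*
$$V(A_\kappa)\ge c\min\left\{\frac{(V^*)^{4/3}}{\kappa^{1/3}},\ \frac{V^*}\kappa\right\}-\frac C{\sqrt T}.$$

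*(b) If $v\in(0,1]$ and $\kappa\le v^{-2}$, then for every $T$ and every strategy $A$ there is such a chain with $V^*\ge v$ and $V(A)\le Cv^{4/3}\kappa^{-1/3}$.*

**Proof:** (a) The proof of Theorem 2 used only the excursions of a Markov chain from a fixed state. It therefore holds for the strategy that keeps one vote per state, with $uT$ now the expected number of distinct states visited. Give every state the scale $\kappa$, so that $H=\kappa u$ and $H'=u/\kappa$.

The expected number of distinct prices is at least $uT/\kappa$. Hence (5) gives $V(A_{\rm mom}(1))\ge cu/\kappa-C/\sqrt T$. For a small absolute constant $\alpha$, the strategy $A_\kappa=\alpha A_{\rm vote}+\frac12A_{\rm mom}(1)$ satisfies
$$V(A_\kappa)\ge c\left(\frac u\kappa+\frac{(V^*)^2}{V^*+\kappa u+\sqrt u}\right)-\frac C{\sqrt T}.$$
The largest term of the denominator is $V^*$, $\kappa u$ or $\sqrt u$. In these three cases the expression in parentheses is at least a constant times $V^*$, $V^*/\kappa$ or $(V^*)^{4/3}\kappa^{-1/3}$, respectively. The last two bounds follow from the inequality of arithmetic and geometric means.

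(b) The case $\kappa=1$ follows from Theorem 1(c). If $v>1/8$, then $\kappa\le64$, and $b\equiv v$ suffices.

Otherwise let $k=\lfloor\kappa/2\rfloor$. At each step draw $s_t=(j_t,\chi_t)$ uniformly from $\{1,\dots,k\}\times\{\pm1\}$, independently of the signs $\sigma$ and of the history so far. Pair the states $(p,j,+1)$ and $(p,j,-1)$, and use (7) with $\delta=2v$ and $\mu=v^{4/3}\kappa^{-1/3}$. Then $V^*\ge v$. The auxiliary draws contribute only a constant factor to the likelihood, so Lemma 6 still applies.

For every $\sigma$, the price by itself is a random walk with constant bias $\mu$. Such a walk visits its starting point $1/\mu$ times in expectation. Therefore
$$\sum_i\mathbf EN_i^2=T+\frac2k\sum_{t<t'\le T}\mathbf{Pr}[p_t=p_{t'}]\le T+\frac{2T}{k\mu}.$$
Lemma 6 bounds the average profit by $\mu+Cv^2+Cv^2/\sqrt{\kappa\mu}$. This is at most $C\mu$, because $\kappa\le v^{-2}$. $\square$

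Thus the optimal long-run guarantee is $\Theta(v^{4/3}\kappa^{-1/3})$ whenever $\kappa\le v^{-1/2}$. For larger $\kappa$ our two bounds differ, and we leave the exact order open.
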